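\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=16.5cm,vscale=0.8]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{How Many Patterns Can a Diluted Associative Network Recall at Once? Stable States at Low Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we ask how many patterns a Hebbian network with diluted patterns can recall simultaneously in a stable state, making no ansatz on the form of that state. We study the overlap equations of Glauber dynamics for infinitely many neurons, an arbitrary finite number $P$ of patterns and a fixed fraction $c$ of non-blank entries. There are three regimes below the critical temperature. For $c\le 1/3$, every stable state recalls all $P$ patterns. For $1/3<c\le 1/2$, the largest number of recalled patterns, over all $P$ and all stable states, lies between constant multiples of $\ln(1/T)$ and $\ln^2(1/T)$ at low temperature $T$. For $1/2<c<1$, it is asymptotic to $(8c/\pi^5)\,T^{-2}\ln^2(1/T)$ as $T\to0$. The last value is reached by mixtures of many nearly equal overlaps, stabilised by a single overlap of half their size.
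\end{abstract}

\section{Introduction}

Associative networks whose patterns contain blank entries were proposed in \cite{multi} as a model of parallel retrieval: the neurons left free by one pattern can align with others. Their statics have been studied at medium and extensive load \cite{medium,sollich}, and extended to learning from examples \cite{learning} and to multi-state neurons \cite{beg}. At low load, stability has mostly been examined for particular families of solutions, namely pure, symmetric, hierarchical and hybrid states \cite{multi,fast}. The same is true of the undiluted Hopfield model, where odd symmetric mixtures are stable at low temperature \cite{ags} and further families of mixtures have been constructed \cite{gayrard}.

The dynamics of the diluted network was analysed by Bartolucci and Annibale \cite{ba}. Two of their observations motivate this paper. First, close to criticality, the symmetric mixture of all the patterns is stable when the fraction $c$ of non-blank entries is below $1/3$. Second, the cross-talk in a symmetric mixture is distributed as a lazy random walk. Laziness destroys the parity effect that protects odd mixtures, so that for any $c<1$ symmetric mixtures lose stability on cooling. They conclude that the network recalls all its patterns, either symmetrically or hierarchically.

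These observations leave open what the other stable states can do. We therefore ask for the largest number of patterns that \emph{any} stable state recalls at a given temperature, however many are stored. We are not aware of earlier work on this quantity for diluted patterns.

At low temperature the answer is not monotonic in $c$. It is infinite for $c\le1/3$, at most polylogarithmic in $1/T$ for $1/3<c\le1/2$, and roughly quadratic in $1/T$ for $1/2<c<1$. Thus the threshold $1/3$ of \cite{ba} decides, at every temperature below criticality, whether arbitrarily many patterns can be recalled. The second threshold measures how lazy the walker has to be. If it rests at least half of the time, there are no stable mixtures of polynomial size. If it rests less often, one additional pattern restores the protection that parity gave in the undiluted model.

In Sec.~\ref{sec:model} we recall the model. In Sec.~\ref{sec:macro} we state the result and derive inequalities obeyed by every stable state. Secs.~\ref{sec:strong}, \ref{sec:inter} and \ref{sec:weak} treat strong, intermediate and weak dilution, and Sec.~\ref{sec:concl} collects our conclusions and the points left open.

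\section{The model}\label{sec:model}

The network has $N$ spins $\sigma_i=\pm1$ and couplings $J_{ij}=\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu$. The pattern entries are independent. They equal $\pm1$ with probability $c/2$ each and $0$ with probability $1-c$, where $0<c<1$. Spin $i$ flips at rate $\frac12[1-\sigma_i\tanh(h_i/T)]$, with $h_i=N^{-1}\sum_{j\ne i}J_{ij}\sigma_j$. Retrieval is measured by the overlaps $m_\mu=(cN)^{-1}\sum_i\xi_i^\mu\sigma_i$.

We work at low load and finite dilution, so that $N\to\infty$ at fixed $c$ and $P$. We write
\[
\beta=c/T
\]
for the rescaled inverse temperature, called $\hat\beta$ in \cite{ba}. Throughout we assume $\beta>1$, that is $T<T_c=c$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $c$, and in Sec.~\ref{sec:weak} on a fixed accuracy $\epsilon$. In particular, all estimates are uniform in $P$.

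\section{Macroscopic dynamics}\label{sec:macro}

For $N\to\infty$ the overlaps obey \cite{ba,coolen}
\begin{equation}\label{flow}
\frac{\rd m_\mu}{\rd t}=F_\mu(\bm)-m_\mu,\qquad
F_\mu(\bm)=\frac1c\av{\xi^\mu\psi'(Z)},\qquad Z=\sum_{\nu=1}^P\xi^\nu m_\nu,
\end{equation}
where $\psi(z)=\beta^{-1}\ln\cosh(\beta z)$. Brackets denote the average over all random variables inside them. These equations are our starting point. They are the gradient ascent of
\[
\Phi(\bm)=\frac1c\av{\psi(Z)}-\frac12|\bm|^2,
\]
whose local maxima are the local minima of the free energy.

\subsection{Steady states and their stability}

The Jacobian of \eqref{flow} is $K-I$, where
\[
K_{\mu\nu}=\frac1c\av{\xi^\mu\xi^\nu\psi''(Z)}
\]
is positive semidefinite. We call a steady state \emph{stable} if $K-I$ has no positive eigenvalue. Every local maximum of $\Phi$ is stable. Since $\Phi\to-\infty$ at infinity, stable states exist for every $P$.

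As in \cite{ba}, pattern $\mu$ is \emph{recalled} if $m_\mu\ne0$. Let $n(\bm)$ be the number of recalled patterns, and let
\[
n_{\max}(c,\beta)=\sup\{n(\bm):\ P\ge1,\ \bm\in\mathbb R^P\text{ stable}\}.
\]

\begin{theorem}
Let $0<c<1$ and $\beta>1$. Then $n_{\max}(c,\beta)$ is finite if and only if $c>1/3$. More precisely:
\begin{itemize}
\item[(I)] If $c\le1/3$, every stable state recalls all $P$ patterns.
\item[(II)] If $1/3<c\le1/2$ and $\beta\ge2$, then
\[
\frac{\ln\beta}{|\ln(1-c)|}\le n_{\max}(c,\beta)\le C\ln^2\beta .
\]
\item[(III)] If $1/2<c<1$, then, as $\beta\to\infty$,
\[
n_{\max}(c,\beta)=(1+o(1))\,n_c,\qquad n_c=\frac{8}{\pi^5c}\,\beta^2\ln^2\beta .
\]
\end{itemize}
\end{theorem}

All our lower bounds are realised by local maxima of $\Phi$. The theorem therefore also holds if only those are counted as stable.

We begin with some elementary facts. Changing the sign of an overlap is a symmetry of \eqref{flow}, so in analysing a given stable state we take all $m_\mu\ge0$. For a set $S$ of patterns, let $Z_S=\sum_{\mu\in S}\xi^\mu m_\mu$ and $\sigma_S^2=\av{Z_S^2}=c\sum_{\mu\in S}m_\mu^2$. In a steady state,
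\begin{equation}\label{apriori}
\sigma_S^2=\av{Z_S\psi'(Z)}\le\av{|Z_S|}\le\sigma_S .
\end{equation}
In particular $c|\bm|^2\le1$. We also have $|m_\mu|=|F_\mu|\le1$.

If $m_\nu=0$, then $K_{\nu\nu}$ equals $\chi=\av{\psi''(Z)}$. Hence
\begin{equation}\label{chi}
\chi\le1\quad\text{in every stable state with } n(\bm)<P .
\end{equation}
As noted in \cite{ba}, $Z=0$ whenever all the recalled patterns are blank, so $\chi\ge\beta(1-c)^{n(\bm)}$. Every stable state therefore satisfies
\begin{equation}\label{loglower}
n(\bm)\ge\min\Big\{P,\ \frac{\ln\beta}{|\ln(1-c)|}\Big\}.
\end{equation}
This is the lower bound in (II).

\subsection{Noise distribution}

The noise $Z$ is a lazy walk with unequal steps. Its characteristic function is
\[
\varphi(\omega)=\prod_\mu a(m_\mu\omega),\qquad a(u)=1-c+c\cos u .
\]
We write $\varphi_\mu$ and $\varphi_{\mu\nu}$ for this product with one or two factors omitted, and $\varphi^S$ for the product over a set $S$. With $\|u\|$ denoting the distance from $u$ to $2\pi\mathbb Z$, we have
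\begin{equation}\label{abound}
|a(u)|\le e^{-\kappa\|u\|^2},\qquad |a(u)-e^{-cu^2/2}|\le Cu^4 .
\end{equation}
The minimum of $a$ is $a(\pi)=1-2c$, so $a$ is non-negative precisely when $c\le1/2$. The Fourier approach to such averages follows Haagerup's proof of the sharp Khinchin inequality \cite{haagerup}. Havrilla and Tkocz \cite{ht} use the same positivity condition in that setting.

The cosine transform of $\cosh^{-2}$ gives
\begin{equation}\label{W}
\psi''(z)=\int_0^\infty W(\omega)\cos(z\omega)\,\rd\omega,\qquad
W(\omega)=\frac{\omega/\beta}{\sinh(\pi\omega/2\beta)} .
\end{equation}
The weight $W$ lies between constant multiples of $(1+\omega/\beta)e^{-\pi\omega/2\beta}$, and $|(\ln W)'|\le\pi/2\beta$. Integrating \eqref{W} in $z$ and averaging, we obtain, with $\sinc u=(\sin u)/u$,
\begin{equation}\label{fourier}
\chi=\int_0^\infty W\varphi\,\rd\omega,\quad\
F_\mu=m_\mu\int_0^\infty W\varphi_\mu\sinc(m_\mu\omega)\,\rd\omega,\quad\
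\av{\psi(Z)}=\int_0^\infty W\,\frac{1-\varphi}{\omega^2}\,\rd\omega .
\end{equation}

We shall also need a Gaussian approximation. By \eqref{abound}, $|\varphi^S-e^{-\sigma_S^2\omega^2/2}|\le\min\{2,\,C\omega^4\sum_Sm_\mu^4\}$. Since $|z|=\frac2\pi\int_0^\infty(1-\cos z\omega)\,\omega^{-2}\rd\omega$, it follows that
\begin{equation}\label{clt}
\Big|\av{|Z_S|}-\sqrt{2/\pi}\,\sigma_S\Big|\le C\Big(\sum_{\mu\in S}m_\mu^4\Big)^{1/4}.
\end{equation}

\subsection{Competition between two recalled patterns}

Fix a stable state and two recalled patterns, with $x=m_\mu\ge y=m_\nu>0$. Let $Z'=Z-\xi^\mu x-\xi^\nu y$ be the noise due to the others, and define the even functions
\[
p(z)=\av{\psi''(z+Z')},\qquad
B(z)=-p''(z)=\int_0^\infty W\omega^2\varphi_{\mu\nu}\cos(z\omega)\,\rd\omega .
\]
Let $U,U'$ be uniform on $[-1,1]$, let $V$ have density $\frac34(1-v^2)$ on $[-1,1]$, and let $\xi$ be distributed as a pattern entry. We take these variables independent of each other and of $Z'$. Then $\av{\cos uU}=\sinc u$ and $\av{\cos uV}=3(\sinc u-\cos u)/u^2$.

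The matrix $M=I-K$ is positive semidefinite. Using the steady state condition $1=F_\mu/x$, its entries are
\begin{align}
M_{\mu\mu}&=\int_0^\infty W\varphi_{\mu\nu}\,a(y\omega)\,[\sinc x\omega-\cos x\omega]\,\rd\omega=\frac{x^2}{3}\av{B(xV+y\xi)},\label{Mdiag}\\
M_{\mu\nu}&=c\int_0^\infty W\varphi_{\mu\nu}\sin x\omega\,\sin y\omega\,\rd\omega=c\,xy\,\av{B(xU+yU')},\nonumber
\end{align}
and similarly for $M_{\nu\nu}$. We test $M$ on the vector with entries $y$ and $-x$ in positions $\mu$ and $\nu$, which transfers overlap from one pattern to the other. This gives
\begin{equation}\label{pair}
2c\,\av{B(xU+yU')}\le\tfrac13\av{B(xV+y\xi)}+\tfrac13\av{B(yV+x\xi)} .
\end{equation}
In Fourier form the same inequality reads
\begin{equation}\label{pairF}
\int_0^\infty W\omega^2\varphi_{\mu\nu}\,\Gamma(x\omega,y\omega)\,\rd\omega\le0,
\end{equation}
where
\[
\Gamma(u,v)=2c\sinc u\,\sinc v+a(v)\frac{\cos u-\sinc u}{u^2}+a(u)\frac{\cos v-\sinc v}{v^2}.
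\]
The kernel $\Gamma$ is bounded and continuous, with $\Gamma(0,0)=2(c-\frac13)$.

For $c>1/3$, inequality \eqref{pair} fails if $B$ is positive and nearly constant on the scale $x$. The next lemma uses a second test vector to control the sign of $B$.

\begin{lemma}\label{lem:rough}
Let $c>1/3$. For any two recalled patterns of a stable state, with $x\ge y>0$ as above,
\begin{equation}\label{rough}
x^2\max_{|z|\le2x}|p^{(4)}(z)|\ge\kappa\qquad\text{and}\qquad x\ge\kappa\beta^{-2}.
\end{equation}
If $x\le1/\beta$, then also $p\le C$ on $[-2x,2x]$.
\end{lemma}

\begin{proof}
Put $\Delta=2x^2\max_{|z|\le2x}|p^{(4)}(z)|$. Since $B$ is even, $|B(z)-B(0)|\le\Delta$ for $|z|\le2x$. Hence \eqref{pair} gives $B(0)\le C\Delta$. For the first inequality in \eqref{rough} it is now enough to show that $B(0)+\Delta\ge1/4$.

Let $f(z)=\psi'(z)-z\psi''(z)$ and $t=\tanh\beta z$. Then $f'=2\beta zt\,\psi''\ge2t^2\psi''$, and so
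\begin{equation}\label{pointwise}
-\psi^{(4)}=2\beta^2(1-3t^2)\psi''\ge\beta^2(2\psi''-3f') .
\end{equation}
Let $Y=xU+y\xi+Z'$ and $D=\av{f'(Y)}$. For any smooth $g$ we have $c^{-1}\av{\xi^\mu g(Z)}=x\av{g'(Y)}$. Taking $g=\psi'$ and $g=f$, and using $F_\mu=x$, we find
\[
\av{\psi''(Y)}=1,\qquad (M\bm)_\mu=xD .
\]
Averaging \eqref{pointwise} at the point $Y$ then gives
\[
B(0)+\Delta\ge\beta^2(2-3D).
\]
On the other hand $0\le M\le I$, so the Cauchy--Schwarz inequality and \eqref{Mdiag} give
\[
x^2D^2\le M_{\mu\mu}\,(\bm\cdot M\bm)\le\frac{x^2}{3c}\,(B(0)+\Delta).
\]
We use the first of these bounds if $D\le1/2$ and the second otherwise. In both cases $B(0)+\Delta\ge1/4$.

If $x>1/\beta$ there is nothing more to prove, so let $x\le1/\beta$. We have $|\psi'''|\le2\beta\psi''$, hence $|(\ln p)'|\le2\beta$. Since $\av{p(xU+y\xi)}=1$, this gives $p\le e^8$ on $[-2x,2x]$. Finally $|\psi^{(6)}|\le C\beta^4\psi''$, so $|p^{(4)}|\le C\beta^4$ on that interval. The first inequality in \eqref{rough} now implies the second.
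\end{proof}

Thus, for $c>1/3$, at most one recalled pattern has overlap below $\kappa\beta^{-2}$. Since $c|\bm|^2\le1$, we conclude that
\begin{equation}\label{finite}
n_{\max}(c,\beta)\le C\beta^4\qquad\text{for all } c>1/3,\ \beta>1 .
\end{equation}

\section{Strong dilution: $c\le1/3$}\label{sec:strong}

In this regime $a(u)\ge(2+\cos u)/3>0$. We use the classical Cusa--Huygens inequality $\sinc u<(2+\cos u)/3$. It holds for all $u>0$, because $u-3\sin u/(2+\cos u)$ vanishes at $0$ and has derivative $(1-\cos u)^2/(2+\cos u)^2$.

If a steady state has some $m_\mu\neq0$, then \eqref{fourier} and $\varphi_\mu>0$ give
\[
1=\int_0^\infty W\varphi_\mu\sinc(m_\mu\omega)\,\rd\omega<\int_0^\infty W\varphi_\mu\,a(m_\mu\omega)\,\rd\omega=\chi .
\]
At $\bm=0$ we have $\chi=\beta>1$. By \eqref{chi}, no steady state with a vanishing overlap is stable. This proves (I). Together with \eqref{finite}, it also proves the first assertion of the theorem.

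\section{Intermediate dilution: $1/3<c\le1/2$}\label{sec:inter}

Here $\varphi_{\mu\nu}\ge0$, so \eqref{pairF} can only hold if $\Gamma$ is negative at frequencies where $\varphi_{\mu\nu}$ is appreciable. For two patterns of comparable size, this requires one of the phases $m_\mu\omega$ to be away from $2\pi\mathbb Z$. We show that few patterns have such a frequency at their disposal.

\subsection{Most patterns are always in phase}

The next lemma is in the spirit of Chang's bound on dissociated sets of large Fourier coefficients \cite{chang} and of inverse Littlewood--Offord theory \cite{taovu}.

\begin{lemma}\label{lem:phase}
Let $|m_\mu|\le1$ for all $\mu$, and let $0<\eta\le1$, $\Theta\ge2$ and $\Lambda>0$. Set
\[
\Omega=\Big\{\omega\in[0,\Theta]:\ \sum_\mu\|m_\mu\omega\|^2\le\Lambda\Big\}.
\]
Then all but at most $C_\eta\Lambda\ln\Theta$ indices $\mu$ satisfy $\|m_\mu\omega\|\le\eta$ for every $\omega\in\Omega$. Here $C_\eta$ depends only on $\eta$.
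\end{lemma}

\begin{proof}
Let $\theta=\eta/10$. We select frequencies in $\Omega$ one at a time. Given $\omega_1,\dots,\omega_{j-1}$, call $\mu$ \emph{used} if $\sum_{i<j}\|m_\mu\omega_i\|^2>\theta^2$. If possible, choose an unused index $\mu_j$ and a frequency $\omega_j\in\Omega$ with $\|m_{\mu_j}\omega_j\|>\eta$. Otherwise stop. If we stop after $s$ choices, then every exceptional index is used, and at most $s\Lambda/\theta^2$ indices are used. It remains to bound the number $s$ of choices that can be made.

Let $Y_0$ be uniform on $[0,\theta]$, and let $Y_j=Y_{j-1}+b_j\omega_j$ with independent fair bits $b_j\in\{0,1\}$. Since $\mu_j$ was unused, $m_{\mu_j}Y_{j-1}$ is congruent modulo $2\pi$ to a variable of variance at most $\theta^2/12+\theta^2/4$. By Chebyshev's inequality it lies in a fixed arc of length $\eta$ with probability at least $0.98$. Adding $m_{\mu_j}\omega_j$ moves this arc to a disjoint one. Hence $b_j$ can be read off from $Y_j$ with error probability at most $0.02$.

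By Fano's inequality, the mutual information of $b_j$ and $Y_j$ is at least $\ln2$ minus the binary entropy of $0.02$, which exceeds $1/2$. This mutual information equals $H(Y_j)-H(Y_{j-1})$, where $H$ is differential entropy. Since $H(Y_0)=\ln\theta$ and $0\le Y_s\le\theta+s\Theta$, summing over $j$ gives
\[
s/2\le\ln(1+s\Theta/\theta).
\]
Therefore $s\le C_\eta\ln\Theta$.
\end{proof}

\subsection{Patterns that are in phase form a hierarchy}

We fix $\eta\in(0,1]$, depending only on $c$, with the following two properties:
\begin{itemize}
\item[(a)] $\Gamma(u,v)\ge c-\frac13$ for $0\le u,v\le\eta$;
\item[(b)] $\Gamma(u,v)\ge0$ whenever $0\le v\le u\le2v$ and $\|u\|,\|v\|\le\eta$.
\end{itemize}
Property (a) holds for small $\eta$ by continuity. In (b), if $v\le\eta$ then $u\le2\eta$, hence $u\le\eta$, and (a) applies. Otherwise $u\ge v\ge2\pi-\eta$, and then $u^2\Gamma(u,v)=1+u^2/v^2+O(\eta)$, which is positive for small $\eta$.

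Let $\bm$ be stable and $\beta$ large. We apply Lemma~\ref{lem:phase} with $\Theta=\beta^2$ and $\Lambda=C\ln\beta$. By \eqref{abound}, we can choose this constant so that $\varphi_{\mu\nu}\le\beta^{-4}$ on $[0,\Theta]\setminus\Omega$ for every pair $\mu,\nu$. We have $\int_0^\infty W\omega^2\rd\omega\le C\beta^3$, and $W$ is exponentially small beyond $\Theta$. So the frequencies outside $\Omega$ contribute $O(1/\beta)$ to the integral in \eqref{pairF}.

Suppose that two recalled patterns, neither of them exceptional in Lemma~\ref{lem:phase}, have overlaps $y\le x\le2y$. By (b), the integrand in \eqref{pairF} is non-negative on $\Omega$. The interval $[0,\eta]$ lies in $\Omega$, and on it $W\ge\kappa$, $\varphi_{\mu\nu}\ge1-\omega^2/2\ge1/2$ and $\Gamma\ge c-\frac13$. The integral is therefore at least $\kappa-O(1/\beta)>0$, which contradicts \eqref{pairF}.

Hence, apart from $O(\ln^2\beta)$ exceptions, successive non-zero overlaps differ by a factor larger than $2$. By Lemma~\ref{lem:rough}, all but one of them lie in $[\kappa\beta^{-2},1]$, so the non-exceptional ones number $O(\ln\beta)$. This gives $n(\bm)\le C\ln^2\beta$ for large $\beta$. The remaining values $\beta\ge2$ are covered by \eqref{finite}, and (II) is proved.

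\section{Weak dilution: $1/2<c<1$}\label{sec:weak}

When many overlaps equal $x$, the noise is concentrated on a lattice and $\varphi$ has a peak at $\omega=2\pi/x$. By \eqref{fourier} this peak lowers $\Phi$, so the overlaps tend to move apart. This is the low temperature instability of \cite{ba}. One more overlap, of size $x/2$, multiplies the peak by $a(\pi)=1-2c$. For $c>1/2$ this reverses its sign, and the peak now holds the mixture together.

The peak has to compete with the tendency of small overlaps to separate when $c>1/3$. It prevails when $W(2\pi/x)\gg x^2$. Accordingly we set
\[
L=\ln\beta,\qquad x_c=\frac{\pi^2}{2\beta L},\qquad \rho_0=\sqrt{\frac{2}{\pi c}},
\]
so that $W(2\pi/x_c)=\beta^{-2+o(1)}$ and $n_c=\rho_0^2/x_c^2$. In this section $0<\epsilon\le1/10$ is fixed and $\beta\to\infty$.

\subsection{Mixtures with a tie-breaking pattern}

Let $n=\lfloor n_c/(1+2\epsilon)^2\rfloor$, take any $P\ge n+1$, and put
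\[
\bfe=(\underbrace{1,\dots,1}_{n},\tfrac12,0,\dots,0)\in\mathbb R^P .
\]
We maximise $\Phi$ over the compact set of vectors
\begin{equation}\label{region}
\bm=\rho\,\frac{\bfe+\bd}{|\bfe+\bd|},\qquad |\rho-\rho_0|\le\epsilon\rho_0,\qquad |\bd|\le r,\qquad\sum_{\mu\le n}d_\mu=0 ,
\end{equation}
where $r\le1/100$ is a small constant depending only on $c$. The variables $(\rho,\bd)$ are local coordinates on $\mathbb R^P$. It is therefore enough to show that the maximum is not attained on the boundary of their range.

Since $|\psi(z)-|z||\le(\ln2)/\beta$, estimate \eqref{clt} gives $\Phi=\rho_0\rho-\rho^2/2+o(1)$ uniformly on \eqref{region}. This excludes $|\rho-\rho_0|=\epsilon\rho_0$.

To exclude $|\bd|=r$, we compare values of $\Phi$ at fixed $\rho$. Put $x=\rho/\sqrt n$ and $u=x\omega$. Since $|\bfe+\bd|^2=n+O(1)$, we have, for large $\beta$,
\[
\bm=\lambda x(\bfe+\bd),\qquad\lambda=1+O(1/n),\qquad 1+\epsilon/2\le x/x_c\le1.4 .
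\]
The scale of the peak is
\[
R(\rho)=W\Big(\frac{2\pi}{x}\Big)\Big(\frac{x}{2\pi}\Big)^2\sqrt{\frac{2\pi}{c\rho^2}},\qquad\text{and}\qquad
\frac{R}{x^4}=\beta^{\,2-2x_c/x+o(1)}\to\infty .
\]
We split the last integral in \eqref{fourier} into three ranges. All errors below are uniform on \eqref{region}.

\emph{The range $u\le1/2$.} Let $\ell(v)=\ln a(v)+cv^2/2$. For $|v|\le1$ and $j\le2$, its $j$-th derivative is $O(|v|^{4-j})$. We have $\ln\varphi=-cnu^2/2+\sum_\mu\ell(m_\mu\omega)$. In the Taylor expansion of $\sum_{\mu\le n}\ell(\lambda u(1+d_\mu))$ the term linear in $\bd$ vanishes, so this sum equals $n\ell(\lambda u)+O(u^4)=n\ell(u)+O(u^4)$. The terms with $\mu>n$ add up to $O(u^4)$. Hence
\[
\varphi=a(u)^n\,(1+O(u^4)).
\]
Since $a(u)^n\le e^{-\kappa\omega^2}$, this range contributes a function of $\rho$ alone, plus an error $O(x^4)=o(R)$.

\emph{The range $1/2\le u\le7\pi/2$.} Write $\omega=2\pi/x+s$. Here $\|u\|\ge\kappa|u-2\pi|=\kappa x|s|$. From \eqref{abound} and $\|u+v\|^2\ge\frac12\|u\|^2-v^2$ we get
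\[
|\varphi|\le Ce^{-\kappa n\|u\|^2}\le Ce^{-\kappa s^2}.
\]
Now let $s$ be bounded, and put $t=\lambda u-2\pi=xs+O(1/n)$. For $\mu\le n$, the phase $m_\mu\omega$ equals $2\pi d_\mu+t(1+d_\mu)$ modulo $2\pi$. We expand $\ln a$ about $2\pi d_\mu$ and sum over $\mu\le n$. The first order terms give $O(|t|)$, because $(\ln a)'(v)=-cv+O(v^2)$ and $\sum_{\mu\le n}d_\mu=0$. The second order terms, with the remainder, give
\[
-\tfrac c2\,nt^2+O\big(t^2\sqrt n+n|t|^3\big)=-\tfrac c2\,\rho^2s^2+o(1).
\]
The product of the factors with $\mu>n$ changes by $O(|t|)$ when $\lambda u$ is replaced by $2\pi$. Therefore
\[
\varphi=-e^{-c\rho^2s^2/2}\,\Psi(\bd)+o(1),\qquad
\Psi(\bd)=-a(\pi+2\pi d_{n+1})\prod_{\mu\ne n+1}a(2\pi d_\mu).
\]
The ratio of $W(\omega)/\omega^2$ to its value at $s=0$ tends to $1$ for bounded $s$, and is at most $Ce^{\pi|s|/2\beta}$ on the whole range. By dominated convergence, the integral of $W\varphi/\omega^2$ over this range is $-R\,[\Psi(\bd)+o(1)]$.

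\emph{The range $u\ge7\pi/2$.} Using only $|\varphi|\le1$, the integral of $W|\varphi|/\omega^2$ is at most
\[
C\beta x^2\,W(7\pi/2x)\le CR\,\beta^{\,1-3x_c/2x}=o(R).
\]

Adding the three ranges, we find a function $\Phi_1$ such that
\[
\Phi(\bm)=\Phi_1(\rho)+c^{-1}R(\rho)\,[\Psi(\bd)+o(1)] .
\]
Now $\Psi(0)=2c-1>0$. For $r$ small enough, $\Psi(\bd)\le(2c-1)e^{-\kappa|\bd|^2}$ whenever $|\bd|\le r$. So, for large $\beta$ and every $\rho$, the value of $\Phi$ at $\bd=0$ exceeds all its values on $|\bd|=r$.

The maximiser is thus a local maximum of $\Phi$ in $\mathbb R^P$, and its first $n+1$ overlaps are positive. Since $\epsilon$ is arbitrary, $n_{\max}\ge(1-o(1))\,n_c$.

\subsection{A matching upper bound}

Let $\bm$ be any stable state with at least two recalled patterns, and put $x_1=(1-\epsilon)x_c$.

We first count the overlaps above $x_1$. At most $\beta/c$ of them exceed $\beta^{-1/2}$. For the set $S$ of the others, \eqref{apriori} and \eqref{clt} give $\sigma_S^2\le2/\pi+o(1)$, and $|S|\le\sigma_S^2/(cx_1^2)$. Hence
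\begin{equation}\label{large}
\#\{\mu:\ m_\mu>x_1\}\le\frac{1+o(1)}{(1-\epsilon)^2}\,n_c .
\end{equation}

It remains to show that only $o(n_c)$ overlaps lie in $(0,x_1]$. The reason is that many such overlaps would make $p$ smoother than Lemma~\ref{lem:rough} allows. Let $\mu,\nu$ be two recalled patterns with the smallest overlaps, and define $x$, $Z'$ and $p$ for this pair. We divide the other overlaps in $(0,x_1]$ into windows $(w/2,w]$, with $w=2^{-i}x_1$ for $i\ge0$. By Lemma~\ref{lem:rough}, an occupied window has $w\ge x\ge\kappa\beta^{-2}$. We claim that the number $k$ of overlaps in a window satisfies
\begin{equation}\label{window}
k\le\beta^2+CL/w .
\end{equation}

To prove this we may assume $k\ge\beta^2$. Let $S$ be the set of these $k$ patterns and $\sigma=\sigma_S$. Then $\sigma^2$ is comparable to $kw^2$, so $\sigma\ge\kappa/\beta$. Also $x\le w\le1/\beta$ for large $\beta$. Let $\tilde p$ be defined like $p$, but with $Z_S$ replaced by an independent centred Gaussian variable of variance $\sigma^2$. By \eqref{W},
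\begin{equation}\label{replace}
\sup_z|p^{(j)}(z)-\tilde p^{(j)}(z)|\le\int_0^\infty W\omega^j\,\big|\varphi^S-e^{-\sigma^2\omega^2/2}\big|\,\rd\omega,\qquad j=0,4 .
\end{equation}
We split this integral at $\omega_1=(1+\epsilon/2)\,2\pi/x_c$. Note that $\omega_1\le C\beta L$ and $W(\omega_1)\le CL\beta^{-2-\epsilon}$.

Below $\omega_1$, every phase $v$ of a pattern in $S$ is at most $2\pi(1-\epsilon/2)$, so $|a(v)|\le e^{-\kappa v^2}$. Exchanging the factors one at a time and using \eqref{abound}, we get
\[
\big|\varphi^S-e^{-\sigma^2\omega^2/2}\big|\le Ckw^4\omega^4e^{-\kappa\sigma^2\omega^2}.
\]
This part of \eqref{replace} is therefore at most $C\sigma^{-j-1}/k\le C\sigma^{-j}$.

Above $\omega_1$ we use H\"older's inequality, as is standard in Littlewood--Offord estimates \cite{halasz}. On any interval $E$ of length $\beta$,
\[
\int_E|\varphi^S|\,\rd\omega\le\prod_{\alpha\in S}\Big(\int_E|a(m_\alpha\omega)|^k\,\rd\omega\Big)^{1/k}\le\frac{C(1+\beta w)}{w\sqrt k}\le\frac C\sigma .
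\]
The Gaussian factor obeys the same bound. Summing over consecutive intervals, this part of \eqref{replace} is at most
\[
C\sigma^{-1}\omega_1^jW(\omega_1)\le C\sigma^{-1}L^{j+1}\beta^{\,j-2-\epsilon}.
\]
For $j=0$ this is $o(1)$. For $j=4$ it is $o(w^{-2})$, because $w^2/\sigma\le Cw/\sqrt k\le C\beta^{-2}$. Altogether,
\begin{equation}\label{close}
|p-\tilde p|\le C,\qquad |p^{(4)}-\tilde p^{(4)}|\le C\sigma^{-4}+o(w^{-2}).
\end{equation}

Since $\psi''/2$ is a probability density, we can write $\tilde p(z)=2\av{g_\sigma(z+X)}$ for some random variable $X$, where $g_\sigma$ is the Gaussian density of variance $\sigma^2$. Distinguishing $z^2\le4L\sigma^2$ from $z^2>4L\sigma^2$, we have
\[
|g_\sigma^{(4)}(z)|\le C\sigma^{-4}\big[L^2g_\sigma(z)+(\sigma\beta)^{-1}\big].
\]
By Lemma~\ref{lem:rough} and \eqref{close}, $\tilde p\le C$ on $[-2x,2x]$. Hence $|\tilde p^{(4)}|\le CL^2\sigma^{-4}$ there. Inserting this and \eqref{close} in \eqref{rough}, and using $x\le w$, we obtain
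\[
\kappa\le\frac{Cw^2L^2}{\sigma^4}+o(1)\le\frac{CL^2}{k^2w^2}+o(1).
\]
For large $\beta$ this gives $k\le CL/w$, which proves \eqref{window}.

There are $O(L)$ occupied windows, and the sum of $1/w$ over them is $O(\beta^2)$. So at most $C\beta^2L=o(n_c)$ overlaps lie in $(0,x_1]$. We add this to \eqref{large} and let $\epsilon\to0$. This gives $n_{\max}\le(1+o(1))\,n_c$ and completes the proof of the theorem.

\section{Conclusions}\label{sec:concl}

We have bounded the number of patterns recalled by an arbitrary stable state of the low load overlap equations, uniformly in the number of stored patterns. Three regimes appear, separated by two properties of a single step of the lazy walker. Its fourth cumulant changes sign at $c=1/3$, and its characteristic function ceases to be non-negative beyond $c=1/2$.

In regime (I), $c\le1/3$, a steady state is unstable along any pattern that it does not recall. The complete parallel retrieval described in \cite{ba} then holds for every stable state below $T_c$. For $c>1/3$ it fails at each fixed positive temperature once enough patterns are stored.

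In regime (II), $1/3<c\le1/2$, every stable state at low temperature is hierarchical up to $O(\ln^2\beta)$ exceptional patterns. For large $P$, \eqref{loglower} shows that all stable states recall between $\kappa\ln\beta$ and $C\ln^2\beta$ patterns. We have not determined the exact order of $n_{\max}$ within this range.

In regime (III), $1/2<c<1$, dilution does not eliminate large mixtures. The ones we constructed are spurious memories: they involve of the order of $\beta^2\ln^2\beta$ patterns, and all their overlaps are $O(1/(\beta\ln\beta))$.

All these statements concern the limit $N\to\infty$ taken at fixed $P$, $c$ and $T$. We have not studied which stable states are reached from typical initial conditions, nor how large a finite network must be for the mixtures of regime (III) to survive.

\end{document}
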